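\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\gw}{\mathsf{w}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Terminal dimensionality reduction independent of the number of terminals}
\author{Claude}
\date{Autonomous unpublished manuscript}

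\begin{document}
\maketitle

\begin{abstract}
Narayanan and Nelson showed that for any $n$ points $X\subset\BR^d$, one can map $\BR^d$ into $O(\eps^{-2}\log n)$ dimensions so that every distance to a point of $X$ is preserved up to a factor $1\pm\eps$. We prove a more general theorem in which $n$ does not appear. For every $q\ge1$ and every probability measure $\mu$ on $X$, there is $f:\BR^d\to\BR^m$ with $m=O(\eps^{-2}q)$ such that
\[
\forall u\in\BR^d,\quad \left(\BE_{x\sim\mu}\left|\frac{\|f(u)-f(x)\|}{\|u-x\|}-1\right|^q\right)^{1/q}\le\eps .
\]
The dimension is optimal for every $q$, and their theorem is the case $q=\log n$. In particular, in dimension $O(\eps^{-2}\log(1/\delta))$ every point of space keeps its distances to all but a $\delta$ fraction of $X$. Earlier moment bounds held only on average over $u$. We also show that in dimension $O(\eps^{-2}\log n)$ one can keep the worst-case error $\eps$ and lower the root mean square error of every query to the optimal $\eps/\sqrt{\log n}$.
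\end{abstract}

\section{Introduction}

{\it Dimensionality reduction} replaces a geometric data set by a low-dimensional one with nearly the same distances, which is then cheaper to store and to compute with. In Euclidean space the basic tool is the Johnson-Lindenstrauss (JL) lemma \cite{JL84}: any $n$ points embed into dimension $O(\eps^{-2}\log n)$ with distortion $1+\eps$. The best possible dimension is now known, up to a constant factor, for all values of the parameters \cite{LN17,AK17,Jain26}.

Often the data set $X$ must later be compared with points that were unknown when the embedding was chosen, such as search queries or cluster centers. For this purpose Elkin, Filtser and Neiman \cite{EFN17} introduced {\it terminal embeddings}, which preserve the distance from every {\it query} $u\in\BR^d$ to every {\it terminal} $x\in X$. Writing $\|\cdot\|$ for the Euclidean norm, we measure the quality of $f:\BR^d\to\BR^m$ by
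\[
\err_f(u,x):=\left|\frac{\|f(u)-f(x)\|}{\|u-x\|}-1\right|,\qquad \err_f(x,x):=0 .
\]
Constant distortion in dimension $O(\log n)$ was obtained in \cite{EFN17}, and error $\eps$ in dimension $O(\eps^{-4}\log n)$ by Mahabadi et al.\ \cite{MMMR18}. Narayanan and Nelson then matched the JL bound.

\begin{theorem}[\cite{NN19}]\label{thm:nn}
For $\eps\in(0,1)$ and $X\subset\BR^d$ of size $n>1$, there is $f:\BR^d\to\BR^m$ with $m=O(\eps^{-2}\log n)$ and $\err_f(u,x)\le\eps$ for all $u\in\BR^d$ and $x\in X$.
\end{theorem}

Later work made this map computable in sublinear time \cite{CN21}, bounded the dimension by the Gaussian width of the unit secants of $X$ \cite{CIR24}, and treated continuity \cite{BCHI24} and time series \cite{MRSS26}. For a general set of terminals the dimension remains of order $\eps^{-2}\log n$, which by \cite{LN17} is unavoidable if every error must be at most $\eps$ (unless $\eps$ is very small).

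For ordinary embeddings, the factor $\log n$ disappears when the maximum error is replaced by a quantile or a moment \cite{KSW09,ABN11}. Bartal, Fandina and Neiman \cite{BFN19} showed that a Gaussian projection to dimension $O(\eps^{-2}q)$ has error at most $\eps$ in the $L_q$ norm over pairs of points, and this is tight \cite{BFN19,BFL22}. Such a bound says nothing about an arbitrary query, which may be chosen after seeing the projection. Our main theorem shows that the same dimension suffices for {\it every} query. Below, $\|h\|_{L_q}=(\sum_{x}\mu(x)|h(x)|^q)^{1/q}$.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$ and $q\ge1$, and let $\mu$ be a probability measure on a finite set $X\subset\BR^d$. There is $f:\BR^d\to\BR^m$ with $m=O(\eps^{-2}q)$ such that
\[
\forall u\in\BR^d,\quad \|\err_f(u,\cdot)\|_{L_q}\le\eps .
\]
Moreover, $\|\err_f(u,\cdot)\|_{L_p}\le\eps\,(p/q)^{C}$ for all $u$ and all $p\ge q$, where $C$ is an absolute constant.
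\end{theorem}

We know of no earlier bound independent of $n$ and $d$ for this guarantee, even for $q=1$. The dimension is optimal for every $q$ (Proposition~\ref{prop:lower}). Taking $q=\ln(e/\delta)$ and accuracy $\eps/e$, Markov's inequality gives the following.

\begin{corollary}\label{cor:slack}
For $\eps,\delta\in(0,1/2)$ there is $f:\BR^d\to\BR^m$ with $m=O(\eps^{-2}\log(1/\delta))$ such that $\mu\{x:\err_f(u,x)>\eps\}\le\delta$ for every $u\in\BR^d$.
\end{corollary}

For uniform $\mu$ and $\delta=1/(2n)$ the exceptional set is empty, and we recover Theorem~\ref{thm:nn}. Theorem~\ref{thm:main} also controls the size of the exceptional errors. We use this to preserve the $k$-median or $k$-means cost of every set of centers in dimension $O(\eps^{-2}\log k)$ (Corollary~\ref{cor:cluster}).

Our second result, which has a much shorter proof, keeps the dimension and the conclusion of Theorem~\ref{thm:nn} and adds an optimal bound on the typical error.

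\begin{theorem}\label{thm:both}
Let $\eps\in(0,1)$, and let $\mu$ be a probability measure on a set $X\subset\BR^d$ of size $n>1$. There is $f:\BR^d\to\BR^m$ with $m=O(\eps^{-2}\log n)$ such that
\[
\forall u\in\BR^d,\quad \max_{x\in X}\err_f(u,x)\le\eps\quad\text{and}\quad \|\err_f(u,\cdot)\|_{L_2}\le\frac{\eps}{\sqrt{\log n}} .
\]
\end{theorem}

Our value of $C$ in Theorem~\ref{thm:main} is large. We do not know whether one can take $C=1/2$, which would contain Theorem~\ref{thm:both}. We also make no claims about running time.

\begin{remark}
The embedding of \cite{NN19} is linear on $X$, but the one in Theorem~\ref{thm:main} cannot be. Let $X$ consist of the origin, with mass $1/2$, and a fine net of the unit sphere of $\BR^{m+1}$. Using the net points as queries shows that each has its distance to the origin preserved up to $1\pm2\eps$. For $\eps\le1/4$, no linear map with a nontrivial kernel does this.
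\end{remark}

\subsection{Overview of approach}

In \cite{MMMR18,NN19} a query $u$ is attached to its nearest terminal $a$. With a random matrix $\Pi$ acting on the terminals, $u$ is sent to $\Pi a+v$. The vector $v$ comes from the minimax theorem, and imitates both the length of $u-a$ and its inner products with the vectors $x-a$.

When $m$ does not grow with $n$, there are terminals for which $\Pi$ distorts most distances. These terminals are themselves queries, so they must be moved. They cannot be moved independently, since two of them may be extremely close, and their distance would then expand without bound. We therefore look for a map $u\mapsto\Pi u+\phi(u)$ whose displacement $\phi$ varies slowly.

We define $\phi$ on growing nets $N_0\subset N_1\subset\dots\subset N_K=X$, in the spirit of the prioritized embedding of \cite{MMMR18}. For a rapidly increasing sequence $H_k$, the net $N_k$ has size $e^{O(qH_k)}$, and from any query, the terminals much closer than $N_k$ have mass at most $e^{-qH_k}$. Hence at level $k$ we can afford to lose any fixed power of $H_k$. We cannot afford a factor depending on $q$ or on the number of levels. There are three steps.

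\begin{enumerate}
\item A new point is attached to an earlier point, its {\it anchor}. A fine net supplies the anchor only when it is far closer than the preceding net, which makes the errors along a chain of anchors summable. We refine the minimax argument to show that for a fixed $u$, with high probability, $v$ can be taken very near $\Pi(u-a)$. Thus most terminals barely move.
\item These tentative displacements are averaged over small balls to make them Lipschitz. The usual partitions of unity would lose a factor growing with $q$. We avoid this by letting the weights depend on the vectors being averaged.
\item Averaging decreases squared distances by a variance, which we put back in one new coordinate per level. At the end, all but $m$ of the new coordinates are merged into one.
\end{enumerate}

\section{Preliminaries}

The letters $C,c$ denote positive absolute constants which may change between occurrences. We use von Neumann's minimax theorem \cite{vN28} for biaffine functions on a product of compact convex sets, and Kirszbraun's theorem \cite{Kir34} that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

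The Gaussian width of $T\subset\BR^d$ is $\gw(T)=\BE\sup_{y\in T}\ip gy$, where $g$ is a standard Gaussian vector. If $T$ lies in the ball of radius $R$ about $0$, then by Gaussian concentration the supremum exceeds $\gw(T)+\sqrt2\,tR$ with probability at most $e^{-t^2}$. It follows that a union of $M$ subsets of the unit ball has width at most $C\sqrt{\log M}$ plus the largest of their widths. Throughout, $\Pi\in\BR^{m\times d}$ has i.i.d.\ $N(0,1/m)$ entries, and
\[
E(y,y'):=\ip{\Pi y}{\Pi y'}-\ip y{y'} .
\]

\begin{theorem}[{\cite[Theorem 1.4]{LMPV17}}]\label{thm:dev}
If $T$ lies in the ball of radius $R$ about $0$ and $t\ge0$, then with probability at least $1-e^{-t^2}$,
\[
\sup_{y\in T}\big|\|\Pi y\|-\|y\|\big|\le C\,\frac{\gw(T)+tR}{\sqrt m}.
\]
\end{theorem}

We also need the density nets of Chan, Dinitz and Gupta \cite{CDG06}, whose construction we recall.

\begin{lemma}\label{lem:net}
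For $\delta\in(0,1]$ there is a nonempty $N\subset X$ with $|N|\le1/\delta$ such that for all $u\in\BR^d$,
\[
\mu\{x:5\|u-x\|<\dist(u,N)\}<\delta .
\]
\end{lemma}

\begin{proof}
Let $r(x)$ be the radius of the smallest closed ball about $x\in X$ of mass at least $\delta$. Scan $X$ by increasing $r(x)$, and put $x$ in $N$ if its ball is disjoint from those already chosen. Then $|N|\le1/\delta$, and $\dist(x,N)\le2r(x)$ for all $x\in X$. Suppose the set in the statement has mass at least $\delta$, and let $x$ be its farthest point from $u$. Then $r(x)\le2\|u-x\|$, so $\dist(u,N)\le5\|u-x\|$, a contradiction.
\end{proof}

\begin{defn}
Given $q\ge 1$, put $\|h\|_*=\sup_{p\ge q}\sqrt{q/p}\,\|h\|_{L_p}$ for $h:X\to\BR$. Let $z(a,x)=(x-a)/\|x-a\|$, with $z(a,a)=0$. For $a\in X$, let $T_a$ be the symmetric compact convex set with support function
\begin{equation}\label{eq:Ta}
\sup_{w\in T_a}\ip yw=\big\|\ip y{z(a,\cdot)}\big\|_*\qquad(y\in\BR^d).
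\end{equation}
\end{defn}

Note that $\|h\|_*$ is monotone in $|h|$ and is at most $\max|h|$. In particular $T_a$ lies in the unit ball. These sets take the place of the convex hull of secants used in \cite{NN19}.

\begin{proposition}\label{prop:width}
$\gw(T_a)\le\sqrt{2q}$.
\end{proposition}

\begin{proof}
Let $h=\ip g{z(a,\cdot)}$ and $I=\sum_x\mu(x)e^{h(x)^2/4}$. Then $I\ge1$ and $\BE I\le\sqrt2$. As $|t|^p\le p^{p/2}e^{t^2/4}$, we have $\|h\|_{L_p}\le\sqrt p\,I$ for all $p\ge1$, and so $\|h\|_*\le\sqrt q\,I$.
\end{proof}

\section{Construction of the Embedding}

In this section we fix an integer $m\ge q$ and put $\eps=\sqrt{q/m}\le1$. We prove the following, which gives Theorem~\ref{thm:main} after rescaling $\eps$.

\begin{theorem}\label{thm:tech}
There is $f:\BR^d\to\BR^{2m+2}$ with $\|\err_f(u,\cdot)\|_{L_p}\le C\eps(p/q)^C$ for all $u\in\BR^d$ and $p\ge q$.
\end{theorem}

Let $H_0$ be a large absolute constant and $H_{k+1}=H_k^{100}$. Until the last display of the section, the constants $C$ do not depend on $H_0$, so they can be absorbed by a positive power of any $H_k$.

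Discard the terminals of mass zero. Let $N_k$ be the union of the nets of Lemma~\ref{lem:net} for $\delta=e^{-qH_i}$, $0\le i\le k$, and put $D_k(u)=\dist(u,N_k)$. Then for all $u\in\BR^d$,
\begin{equation}\label{eq:net}
|N_k|\le e^{2qH_k},\qquad \mu\{x:5\|u-x\|<D_k(u)\}<e^{-qH_k}.
\end{equation}
Choose $K$ with $e^{-qH_K}\le\min_x\mu(x)$. Taking $u\in X$ in \eqref{eq:net} shows that $N_K=X$.

\subsection{Correcting a Random Projection}

We regard $\BR^m$ as a subspace of $\BR^{m+1}$.

\begin{defn}\label{def:corr}
A vector $\xi\in\BR^{m+1}$ is an {\it $\alpha$-correction} of $r\in\BR^d$ for a set $T$ if $v=\Pi r+\xi$ satisfies
\[
\big|\|v\|^2-\|r\|^2\big|\le\alpha\|r\|^2\qquad\text{and}\qquad\forall w\in T,\ \ |\ip v{\Pi w}-\ip rw|\le\alpha\|r\| .
\]
\end{defn}

Part (a) of the next lemma is the minimax argument of \cite{MMMR18,NN19}. Part (b) is the refinement we need.

\begin{lemma}\label{lem:corr}
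Let $T$ be a symmetric compact convex subset of the unit ball, and let $\alpha=\sup_{w\in T}|\|\Pi w\|-\|w\||$.
\begin{enumerate}
\item[(a)] Every $r$ has an $\alpha$-correction $\xi$ for $T$ with $\|\Pi r+\xi\|=\|r\|$.
\item[(b)] Suppose $\gw(T)\le\sqrt{2q}$, and fix $r$ and $H\ge H_0$. With probability at least $1-2e^{-qH^2}$, the vector $r$ has a $C(\alpha+\eps)$-correction for $T$ of norm at most $C\eps H^2\|r\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\|r\|=1$. For $w\in T$, the minimum of $\ip rw-\ip v{\Pi w}$ over the unit ball of $\BR^m$ is at most $\|w\|-\|\Pi w\|\le\alpha$. By the minimax theorem, a single $v$ achieves this bound for all $w\in T$. Since $T$ is symmetric, (a) follows on using coordinate $m+1$ to make $v$ a unit vector.

For (b), let $Y=\{w+sr:w\in T,\ |s|\le1\}$ and $Y_0=\{y\in Y:\|y\|\le1/H\}$. These sets are symmetric and convex, and have width at most $3\sqrt q$. Let $y^\perp=y-\ip yr r$. Conditionally on $\Pi r$, the process $\ip{\Pi r}{\Pi y^\perp}$ is distributed as $\|\Pi r\|\ip g{y^\perp}/\sqrt m$. Apply Theorem~\ref{thm:dev} and Gaussian concentration on $Y_0$ with $t=H\sqrt q$, and pass to $Y$ by homogeneity. With probability at least $1-2e^{-qH^2}$, all $y\in Y$ then satisfy
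\begin{equation}\label{eq:local}
\big|\|\Pi y\|-\|y\|\big|\le\Delta(y),\qquad|\ip{\Pi r}{\Pi y^\perp}|\le\|\Pi r\|\,\Delta(y),\qquad\text{where }\Delta(y):=C\eps(1+H\|y\|).
\end{equation}
If $\eps H^2>1$, the correction from (a) suffices, as its norm is at most $1+\|\Pi r\|\le C\eps H^2$. So assume $\eps H^2\le1$, and hence $\eps H\le1/H_0$. Now \eqref{eq:local} gives
\begin{equation}\label{eq:local2}
|E(r,r)|\le C\eps H,\qquad|E(r,y)|\le C\Delta(y),\qquad\|y\|\le2\|\Pi y\|+C\eps .
\end{equation}

Put $\beta=\alpha+\eps$. We claim that for $y=w+sr$ with $w\in T$ and $|s|\le1$,
\begin{equation}\label{eq:claim}
|sE(r,r)|\le C(\beta+\eps H\|y\|).
\end{equation}
If $|s|\le\beta+\|y\|$, this follows from the first bound in \eqref{eq:local2}. Otherwise $\|w\|\le2|s|$ and $\Delta(y)\le C|s|$, so $|E(w,w)|\le5\beta|s|$ and $|E(y,y)|\le C\Delta(y)|s|$. The claim then follows from the identity $s^2E(r,r)=E(w,w)+2sE(r,y)-E(y,y)$.

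By \eqref{eq:local2} and \eqref{eq:claim}, there is a constant $C_1$ with
\[
E(r,w)+\tfrac s2E(r,r)=E(r,y)-\tfrac s2E(r,r)\le C_1\beta+C_1\eps H\|\Pi y\| .
\]
Consider the function
\[
\Phi(\xi,(w,s))=E(r,w)+\tfrac s2E(r,r)+\ip\xi{\Pi(w+sr)},
\]
where $\xi$ ranges over the ball of radius $C_1\eps H$ in $\BR^m$. For each $(w,s)$ its minimum over $\xi$ is at most $C_1\beta$, so by the minimax theorem a single $\xi$ has $\Phi\le C_1\beta$ for all $(w,s)$. Taking $s=0$ gives the second condition of Definition~\ref{def:corr}. Taking $w=0$ and $s=\pm1$ gives $|E(r,r)+2\ip\xi{\Pi r}|\le2C_1\beta$. As $\|\xi\|^2\le C_1^2\eps^2H^2\le C_1^2\eps$, the first condition holds too.
\end{proof}

\begin{proposition}\label{prop:good}
There are a matrix $\Pi$ and sets $X_0\subset\dots\subset X_K=X$, with $N_l\subset X_l$ and $\mu(X\setminus X_l)\le e^{-qH_l}$, such that the following hold.
\begin{enumerate}
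\item[(P1)] Let $x\in X_l$, let each of $y,y'$ be a difference of two points of $N_l\cup\{x\}$, and let $w\in T_a$ for some $a\in N_l$. Then
\[
\|\Pi y\|\le2H_l\|y\|,\qquad|E(y,y')|\le\eps H_l^2\|y\|\|y'\|,\qquad|E(y,w)|\le\eps H_l^2\|y\| .
\]
\item[(P2)] For $a\in N_j$, every $r\in\BR^d$ has an $\eps H_j^2$-correction for $T_a$. If $r=x-a$ with $x\in X_l$ and $l\ge j$, then it has one of norm at most $\eps H_l^3\|r\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $x\in X$ and $k\le K$, let
\[
S=\bigcup_{a\in N_k}T_a\ \cup\ \{z(a,b):a,b\in N_k\cup\{x\}\}.
\]
This set is symmetric and contains $0$. By \eqref{eq:net} and Proposition~\ref{prop:width}, $\gw(S+S)\le C\sqrt{qH_k}$. Call $x$ {\it $k$-good} if
\begin{enumerate}
\item[(i)] $|\|\Pi y\|-\|y\||\le\eps H_k$ for all $y\in S+S$, and
\item[(ii)] for every $a\in N_k$, the conclusion of Lemma~\ref{lem:corr}(b) holds with $T=T_a$, $r=x-a$, $H=H_k$.
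\end{enumerate}
By Theorem~\ref{thm:dev} with $t^2=qH_k^{3/2}$, the probability that $x$ is not $k$-good is at most
\[
e^{-qH_k^{3/2}}+2|N_k|e^{-qH_k^2}\le e^{-4qH_k}.
\]
Let $X_l$ be the set of points that are $k$-good for all $l\le k\le K$, so that $\BP(x\notin X_l)\le2e^{-4qH_l}$. By a union bound and Markov's inequality, the probability that $N_l\not\subset X_l$ or $\mu(X\setminus X_l)>e^{-qH_l}$ is at most $4e^{-2qH_l}$. These probabilities sum to less than $1$, and we fix a $\Pi$ avoiding all of these events.

Now (P1) follows from (i) by polarization. Each $a\in N_j$ is $j$-good, so for $T=T_a$ the number $\alpha$ in Lemma~\ref{lem:corr} is at most $\eps H_j$. Thus (P2) follows from Lemma~\ref{lem:corr}(a) and (ii).
\end{proof}

The rest of the section is deterministic.

\subsection{Local Averaging}

The optimization in the next lemma is modeled on convex-analytic proofs of Kirszbraun's theorem, such as \cite{RS05,ALM18}. What matters for us is that the constant depends on neither the dimension nor the number of points.

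\begin{lemma}\label{lem:avg}
Let $A\subset\BR^d$ be finite, let $D:A\to(0,\infty)$ be $1$-Lipschitz, let $\rho\in(0,1)$, and let $\Gamma$ map $A$ into the unit ball of a Euclidean space. There are probability vectors $\lambda_u$, $u\in A$, supported on $\{y\in A:\|y-u\|\le\rho D(u)\}$, such that $\bar\Gamma(u)=\sum_y\lambda_u(y)\Gamma(y)$ satisfies
\[
\forall u,v\in A,\quad\|\bar\Gamma(u)-\bar\Gamma(v)\|\le\frac{C\|u-v\|}{\rho D(u)} .
\]
\end{lemma}

\begin{proof}
First fix a scale $\sigma>0$. For a probability vector $\lambda$ on $A$, put $b(\lambda)=\sum_y\lambda(y)y$ and $G(\lambda)=\sum_y\lambda(y)\Gamma(y)$. Let $\lambda^\sigma_u$ be a minimizer of the convex quadratic function
\[
\Psi_u(\lambda)=\sum_y\lambda(y)\|y-u\|^2+\|b(\lambda)-u\|^2+\sigma^2\|G(\lambda)\|^2 ,
\]
and let $b_u,G_u$ be the values of $b,G$ there. Comparison with the point mass at $u$ gives $\|b_u-u\|\le\sigma$. If $y$ is in the support of $\lambda_u^\sigma$, moving mass from $y$ to $u$ cannot decrease $\Psi_u$. Differentiating,
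\[
\|y-u\|^2\le2\ip{b_u-u}{u-y}+2\sigma^2\ip{G_u}{\Gamma(u)-\Gamma(y)}\le2\sigma\|y-u\|+4\sigma^2 ,
\]
so $\|y-u\|\le4\sigma$.

By optimality, $\Psi_u(\lambda^\sigma_v)-\Psi_u(\lambda^\sigma_u)\ge\|b_u-b_v\|^2+\sigma^2\|G_u-G_v\|^2$. Add the same inequality with $u$ and $v$ exchanged. The only term of $\Psi_u(\lambda)$ involving both $u$ and $\lambda$ is $-4\ip{b(\lambda)}u$, so
\[
2\|b_u-b_v\|^2+2\sigma^2\|G_u-G_v\|^2\le4\ip{b_u-b_v}{u-v}\le2\|b_u-b_v\|^2+2\|u-v\|^2 .
\]
Thus $u\mapsto G_u$ is $(1/\sigma)$-Lipschitz.

Now let $\sigma_i=\rho2^{i-3}$ and $\chi_i(u)=\max(0,1-|\log_2D(u)-i|)$ for $i\in\mathbb Z$, and set $\lambda_u=\sum_i\chi_i(u)\lambda_u^{\sigma_i}$. Whenever $\chi_i(u)>0$ we have $\rho D(u)/16\le\sigma_i\le\rho D(u)/4$, which gives the support condition. The required inequality is trivial if $\|u-v\|\ge D(u)/2$. Otherwise $\sum_i|\chi_i(u)-\chi_i(v)|\le C\|u-v\|/D(u)$, and it follows from the bound at a fixed scale.
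\end{proof}

\subsection{Definition of the Embedding}

The {\it level} of $u\in X$ is the least $k$ with $u\in N_k$. Points outside $X$ have level $K+1$.

\begin{defn}
Let $u$ have level $k\ge1$. Let $j$ be the largest index in $\{1,\dots,k-1\}$ with $D_j(u)\le H_j^{-29}D_{j-1}(u)$, or $j=0$ if there is none. The {\it anchor} $a(u)$ is a point of $N_j$ nearest to $u$. We let $\xi(u)$ be a $2\eps H_j^2$-correction of $u-a(u)$ for $T_{a(u)}$ of least norm.
\end{defn}

The anchor has level exactly $j$, and $\xi(u)$ exists by (P2). For every $l<k$,
\begin{equation}\label{eq:anchor}
\|u-a(u)\|\le\begin{cases}H_j^{-29}D_l(u)&\text{if }j>l,\\ H_l^{30}D_l(u)&\text{if }j\le l.\end{cases}
\end{equation}
Indeed, in the second case the maximality of $j$ gives $D_j(u)\le D_l(u)\prod_{j<i\le l}H_i^{29}$.

Let $e_1,\dots,e_K$ be new orthonormal vectors, let $V_k=\BR^{m+1}\oplus\mathrm{span}(e_1,\dots,e_k)$, and let $P_k$ be the orthogonal projection of $V_K$ onto $V_k$. We define $\phi:\BR^d\to V_K$ level by level, maintaining that
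\begin{equation}\label{eq:lip}
\phi(N_k)\subset V_k\quad\text{and}\quad\phi\text{ is }\eps H_k^{25}\text{-Lipschitz on }N_k .
\end{equation}
On $N_0$ we put $\phi=0$. A point $u$ of positive level first receives the tentative value
\[
\psi(u)=\phi(a(u))+\xi(u).
\]
If $u\notin X$, we simply set $\phi(u)=\psi(u)$.

Now consider the points of level $k$, where $1\le k\le K$, and write $H=H_k$ and $D=D_{k-1}$. By Kirszbraun's theorem, $\phi|_{N_{k-1}}$ has an $\eps H$-Lipschitz extension $\hat\phi:\BR^d\to V_{k-1}$. For $u$ of level $k$ we have $\|u-a(u)\|\le HD(u)$ by \eqref{eq:anchor}. Since $u\in X_k$, (P2) gives $\|\xi(u)\|\le\eps H^3\|u-a(u)\|$. Hence
\[
\gamma(u):=\frac{\psi(u)-\hat\phi(u)}{\eps H^5D(u)}
\]
lies in the unit ball of $V_{k-1}$. Apply Lemma~\ref{lem:avg} with $A=N_k\setminus N_{k-1}$, $\rho=H^{-12}$ and $\Gamma=\frac12(\gamma,\|\gamma\|^2)$. Put
\[
\bar\gamma(u)=\sum_{u'}\lambda_u(u')\gamma(u'),\qquad\var(u)=\sum_{u'}\lambda_u(u')\|\gamma(u')\|^2-\|\bar\gamma(u)\|^2 ,
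\]
and define
\[
\phi(u)=\hat\phi(u)+\eps H^5D(u)\Big(\bar\gamma(u)+\sqrt{\var(u)+H^{-14}}\;e_k\Big).
\]
The vector in parentheses has norm at most $2$. Between two points $u,v$ of level $k$ it changes by at most $CH^{19}\|u-v\|/D(u)$, since $t\mapsto\sqrt{t+H^{-14}}$ is $H^7$-Lipschitz for $t\ge0$. As $D$ is $1$-Lipschitz and vanishes on $N_{k-1}$, the map $\phi$ is $C\eps H^{24}$-Lipschitz on $N_k$. This proves \eqref{eq:lip}.

The coordinate $e_k$ restores what was lost in averaging. To be precise, for $u'$ in the support of $\lambda_u$ let $\psi_u(u')=\hat\phi(u)+\eps H^5D(u)\gamma(u')$. Then
\begin{equation}\label{eq:close}
\|u'-u\|\le H^{-12}D(u),\qquad\|\psi_u(u')-\psi(u')\|\le2\eps H^{-7}D(u),
\end{equation}
and for every $\zeta\in V_{k-1}$,
\begin{equation}\label{eq:mix}
\|\phi(u)-\zeta\|^2=\sum_{u'}\lambda_u(u')\|\psi_u(u')-\zeta\|^2+\big(\eps H^{-2}D(u)\big)^2 .
\end{equation}

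Finally, let $P=P_{\min(m,K)}$ and $\pi(\zeta)=(P\zeta,\|\zeta-P\zeta\|)$. Our embedding is
\[
f=\pi\circ F,\qquad\text{where }F(u)=\Pi u+\phi(u).
\]
It uses at most $2m+2$ coordinates. The map $\pi$ is $1$-Lipschitz, and it preserves all distances to points in the range of $P$.

\subsection{Analysis of the Embedding}

We first show that a terminal in $X_l$ obeys a bound like \eqref{eq:lip} for level $l$, however large its own level is.

\begin{lemma}\label{lem:amp}
If $x\in X_l$ and $b\in N_l$, then $\|\phi(x)-\phi(b)\|\le\eps H_l^{60}\|x-b\|$.
\end{lemma}

\begin{proof}
By \eqref{eq:lip} we may assume $x\notin N_l$. We follow a chain of anchors from $u_0=x$. Suppose $u_i$ has level $k_i>l$. By \eqref{eq:close} and \eqref{eq:mix}, some $u_i'$ in the support of $\lambda_{u_i}$ satisfies
\[
\|\phi(u_i)-\phi(b)\|\le\|\psi(u_i')-\phi(b)\|+2\eps H_{k_i}^{-2}D_l(u_i).
\]
Setting $u_{i+1}=a(u_i')$, we get
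\begin{equation}\label{eq:step}
\|\phi(u_i)-\phi(b)\|\le\|\phi(u_{i+1})-\phi(b)\|+\|\xi(u_i')\|+2\eps H_{k_i}^{-2}D_l(u_i).
\end{equation}
The levels strictly decrease, and we stop at the first $t$ with $u_t\in N_l$.

Fix $i<t$. For $h\le i$, the moves of the chain arriving at $u_h$ and at $u_h'$ each have length at most $H_{k_h}^{-12}$ times the value of $D_{k_i-1}$ at the start of the move, by \eqref{eq:anchor} and \eqref{eq:close}. As $D_{k_i-1}$ is $1$-Lipschitz,
\begin{equation}\label{eq:drift}
\|u_i-x\|,\ \|u_i'-x\|\le\Big(\prod_{h\le i}(1+H_{k_h}^{-12})^2-1\Big)D_{k_i-1}(x)\le3H_{k_i}^{-12}D_{k_i-1}(x).
\end{equation}
In particular $D_l(u_i)$ and $D_l(u_i')$ are at most $2D_l(x)$.

To bound $\xi(u_i')$, let $j$ be the level of $u_{i+1}$, and put $J=\max(j,l)<k_i$ and $H=H_{k_i}$. Let $r=x-u_{i+1}$ and $r'=u_i'-u_{i+1}$. Since $\|r\|\ge D_{k_i-1}(x)$, \eqref{eq:drift} gives $\|r'-r\|\le3H^{-12}\|r\|$. By (P2), $r$ has an $\eps H_j^2$-correction $\xi$ for $T_{u_{i+1}}$ with $\|\xi\|\le\eps H_J^3\|r\|\le\eps H\|r\|$. The two quantities bounded in Definition~\ref{def:corr} are
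\[
E(r,r)+2\ip{\Pi r}\xi+\|\xi\|^2\qquad\text{and}\qquad E(r,w)+\ip\xi{\Pi w}.
\]
By (P1) at level $k_i$, replacing $r$ by $r'$ changes them by at most $C\eps H^{-10}\|r\|^2$ and $C\eps H^{-10}\|r\|$ respectively. So $\xi$ is a $2\eps H_j^2$-correction of $r'$, and by minimality
\[
\|\xi(u_i')\|\le\eps H_J^3\|x-u_{i+1}\| .
\]
If $i+1<t$, this is at most $3\eps H_{k_{i+1}}^{-9}D_l(x)$ by \eqref{eq:drift}. For the last point, \eqref{eq:anchor} and \eqref{eq:drift} give $\|x-u_t\|\le3H_l^{30}D_l(x)$. Summing \eqref{eq:step} and applying \eqref{eq:lip} to $u_t$ and $b$, we obtain
\[
\|\phi(x)-\phi(b)\|\le\eps H_l^{25}\|u_t-b\|+\eps H_l^3\|x-u_t\|+\eps D_l(x).
\]
Since $D_l(x)\le\|x-b\|$, the right side is at most $C\eps H_l^{55}\|x-b\|$.
\end{proof}

Now fix $l\le K$. For $x\in X_l$, $u\in\BR^d$ and $\zeta\in V_K$, define
\[
Q_x(u,\zeta)=\|\Pi(u-x)+\zeta-P_l\phi(x)\|^2-\|u-x\|^2,\qquad R_x(u)=\|u-x\|+D_l(u).
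\]
Let $\cE(u,\zeta)$ be the norm $\|\cdot\|_*$ of the function $x\mapsto Q_x(u,\zeta)/R_x(u)^2$, taken to be $0$ outside $X_l$ and where $R_x(u)=0$. The next lemma shows that errors do not build up along the levels.

\begin{lemma}\label{lem:valid}
For every $u\in\BR^d$, $\cE(u,\phi(u))\le2\eps H_l^{182}$.
\end{lemma}

\begin{proof}
Throughout, $x\in X_l$. With $y=u-x$ and $\omega=\zeta-P_l\phi(x)$, we have
\begin{equation}\label{eq:Q}
Q_x(u,\zeta)=E(y,y)+2\ip{\Pi y}\omega+\|\omega\|^2 .
\end{equation}
If $b$ is a point of $N_l$ nearest to $u$, then $\phi(b)\in V_l$ and $\|x-b\|\le R_x(u)$. So by Lemma~\ref{lem:amp},
\begin{equation}\label{eq:b}
\|\phi(b)-P_l\phi(x)\|\le\eps H_l^{60}R_x(u).
\end{equation}
For $u\in N_l$ we have $b=u$, and \eqref{eq:Q}, \eqref{eq:b} and (P1) give $\cE(u,\phi(u))\le\eps H_l^{121}$. For the other points we treat the two steps of the construction in turn.

\medskip\noindent{\it Attaching to the anchor.}
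Let $u$ have level greater than $l$, and let its anchor $a$ have level $j$. Put $r=u-a$ and $v=\Pi r+\xi(u)$, so that $\|v\|\le2H_j\|r\|$. Expanding the squares,
\begin{align*}
Q_x(u,\psi(u))={}&Q_x(a,\phi(a))+\big(\|v\|^2-\|r\|^2\big)\\
&-2\big(\ip v{\Pi(x-a)}-\ip r{x-a}\big)+2\ip v{\phi(a)-P_l\phi(x)} .
\end{align*}
The second term has absolute value at most $2\eps H_j^2\|r\|^2$. By \eqref{eq:Ta}, the third is $\|x-a\|$ times a function of $x$ whose norm $\|\cdot\|_*$ is at most $4\eps H_j^2\|r\|$. Put
\[
(s,L)=(H_l^{30},\ \eps H_l^{60})\ \text{ if }j\le l,\qquad(s,L)=(H_j^{-29},\ 2\eps H_j^{25})\ \text{ if }j>l .
\]
Then $\|\phi(a)-P_l\phi(x)\|\le LR_x(a)$, by \eqref{eq:lip} and by \eqref{eq:b} applied to $a$. By \eqref{eq:anchor}, $\|r\|\le sR_x(u)$, and hence $\|x-a\|\le R_x(a)\le(1+2s)R_x(u)$. Since $L\ge\eps H_j$, we conclude that
\[
\cE(u,\psi(u))\le(1+2s)^2\,\cE(a,\phi(a))+10H_jLs(1+2s).
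\]
If $j\le l$, this is at most $M:=\eps H_l^{182}$. If $j>l$, it gives
\begin{equation}\label{eq:rec1}
\cE(u,\psi(u))\le(1+1/H_j)\,\cE(a,\phi(a))+\eps/H_j .
\end{equation}

\noindent{\it Averaging.}
Let $u$ have level $k$ with $l<k\le K$. Write $H=H_k$ and $R=R_x(u)$, and note that $R\ge D_{k-1}(u)$. By \eqref{eq:mix} with $\zeta=P_l\phi(x)-\Pi(u-x)$, which lies in $V_{k-1}$,
\[
\Big|Q_x(u,\phi(u))-\sum_{u'}\lambda_u(u')\,Q_x(u,\psi_u(u'))\Big|\le\eps H^{-4}R^2 .
\]
For $u'$ in the support of $\lambda_u$, let $(y,\omega)$ and $(y',\omega')$ be the vectors in \eqref{eq:Q} for $Q_x(u,\psi_u(u'))$ and $Q_x(u',\psi(u'))$. By \eqref{eq:close}, \eqref{eq:b} and the Lipschitz bound on $\hat\phi$,
\[
\|y\|\le R,\qquad\|y-y'\|\le H^{-12}R,\qquad\|\omega\|\le2\eps H^5R,\qquad\|\omega-\omega'\|\le2\eps H^{-7}R .
\]
By (P1) at level $k$, these two values of $Q_x$ therefore differ by at most $C\eps H^{-2}R^2$. Also $R_x(u')\le(1+2H^{-12})R$. Hence
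\begin{equation}\label{eq:rec2}
\cE(u,\phi(u))\le(1+1/H_k)\max_{u'\in N_k\setminus N_{k-1}}\cE(u',\psi(u'))+\eps/H_k .
\end{equation}

Let $M_k=M\prod_{l<i<k}(1+2/H_i)^2$. Since $M\ge\eps$, induction on $k>l$ using \eqref{eq:rec1} and \eqref{eq:rec2} shows that each $u$ of level $k$ has $\cE(u,\psi(u))\le M_k$ and $\cE(u,\phi(u))\le(1+2/H_k)M_k$. This includes $k=K+1$, where $\phi=\psi$. All of these bounds are at most $2M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tech}]
Fix $u$. Assign each $x\in X\setminus\{u\}$ to the least $l$ for which $x\in X_l$ and $D_l(u)\le5\|u-x\|$; the index $K$ always qualifies. Let $A_l$ be the set of terminals assigned to $l$. By \eqref{eq:net} and Proposition~\ref{prop:good}, $\mu(A_l)\le2e^{-qH_{l-1}}$ for $l\ge1$.

Let $x\in A_l$, so that $R_x(u)\le6\|u-x\|$. By Lemma~\ref{lem:amp}, with $b$ a point of $N_l$ nearest to $u$,
\[
\|F(x)-P_lF(x)\|\le\|\phi(x)-\phi(b)\|\le6\eps H_l^{60}\|u-x\| .
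\]
Also $Q_x(u,\phi(u))=\|F(u)-P_lF(x)\|^2-\|u-x\|^2$. We claim that
\begin{equation}\label{eq:final}
\err_f(u,x)\le36\,\frac{|Q_x(u,\phi(u))|}{R_x(u)^2}+6\eps H_l^{60}.
\end{equation}
If $l\le m$, then $\pi$ preserves the distance from $F(u)$ to $P_lF(x)$. So \eqref{eq:final} follows from the triangle inequality and the bound $|t-1|\le|t^2-1|$ for $t\ge0$. If $l>m$, the same argument bounds the expansion, because $\pi$ is $1$-Lipschitz. A contraction causes error at most $1$, and in this case $\eps H_l\ge l/\sqrt m\ge1$. This proves \eqref{eq:final}.

By Lemma~\ref{lem:valid}, the function $1_{A_l}\err_f(u,\cdot)$ has norm $\|\cdot\|_*$ at most $\eps H_l^{183}$. By Cauchy-Schwarz, its $L_p$ norm is at most $\mu(A_l)^{1/(2p)}$ times its $L_{2p}$ norm. Therefore
\[
\|\err_f(u,\cdot)\|_{L_p}\le\eps\sqrt{2p/q}\,\Big(H_0^{183}+2\sum_{l\ge1}H_{l-1}^{18300}\,e^{-qH_{l-1}/(2p)}\Big)\le C\eps(p/q)^C ,
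\]
where the last step uses $e^{-t}\le Ct^{-18301}$ and $\sum_l1/H_l\le1$.
\end{proof}

\section{Further Results}

\subsection{Worst-Case and Mean Square Error Together}

\begin{proof}[Proof of Theorem~\ref{thm:both}]
We may assume that $\eps$ is small. Let $m=\lceil C\eps^{-2}\log n\rceil$. It suffices to obtain maximum error $O(\eps)$ and $L_2$ error $O(m^{-1/2})$ in dimension $3m+1$. We keep a subspace unchanged, and on its complement we use a version of the embedding of \cite{NN19} that preserves norms exactly.

Let $U$ be the span of the net of Lemma~\ref{lem:net} with $\delta=1/m$, and put $\varrho(u)=\dist(u,U)$. For $x\in X$, let $\theta_x$ be the component of $x$ orthogonal to $U$, divided by $\varrho(x)$ (with $0/0=0$). The matrix $\sum_x\mu(x)\theta_x\theta_x^T$ has trace at most $1$. Adjoin to $U$ its eigenvectors with eigenvalue above $1/m$, obtaining $U'$ with $\dim U'\le2m$. Write $u^\perp$ for the component of $u$ orthogonal to $U'$. The second moment matrix $\Sigma$ of $x^\perp/\varrho(x)$ then has trace at most $1$ and operator norm at most $1/m$.

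Let $Z=\{x^\perp/\|x^\perp\|:x\in X,\ x^\perp\ne0\}$. If $Z$ is empty, then $u\mapsto(u-u^\perp,\|u^\perp\|)$ has no error. Otherwise let $T$ be the convex hull of $\pm Z$ and of the normalized differences of points of $Z$, so that $\gw(T)=O(\sqrt{\log n})$. Apply Theorem~\ref{thm:dev} to $T$, and to the image of the unit ball under $\Sigma^{1/2}$, which has width at most $1$. We obtain $\Pi$ with
\begin{equation}\label{eq:iso}
\sup_{y\in T}\big|\|\Pi y\|-\|y\|\big|\le\eps,\qquad\|\Pi\Sigma^{1/2}\|_{\mathrm{op}}=O(m^{-1/2}).
\end{equation}
By polarization, $E=O(\eps)$ on $T\times T$.

Given a unit vector $w$, let $a$ be a nearest point of $Z$ and put $r=w-a$. Let $v=\Pi r+\xi$ be given by Lemma~\ref{lem:corr}(a), and set $g_0(w)=\Pi a+v$. For $z\in Z$ we have $\|r\|\le\|w-z\|$ and $\|z-a\|\le2\|w-z\|$. Expanding the squares, and using $\|v\|^2=\|r\|^2=-2\ip ra$, gives
\begin{align*}
\|g_0(w)-\Pi z\|^2&=(1+O(\eps))\|w-z\|^2,\\
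\|g_0(w)\|^2-\|\Pi z\|^2&=2\big(\ip v{\Pi a}-\ip ra\big)+E(a-z,a+z)=O(\eps\|w-z\|).
\end{align*}
Thus $g_0(w)$ and $g_0(z)=\Pi z$ have norms $1+O(\eps)$, and these norms differ by $O(\eps\|w-z\|)$. For unit vectors $y,y'$ and $s,s'\ge0$ we have
\[
\|sy-s'y'\|^2=(s-s')^2+ss'\|y-y'\|^2 .
\]
It follows that $g_1(w)=g_0(w)/\|g_0(w)\|$ satisfies $\|g_1(w)-g_1(z)\|^2=(1+O(\eps))\|w-z\|^2$. Extend $g_1$ by $g_1(sw)=sg_1(w)$ for $s\ge0$. By the same identity, the extension preserves the distance to each $x^\perp$ up to a factor $1+O(\eps)$. Hence $f(u)=(u-u^\perp,g_1(u^\perp))$ has maximum error $O(\eps)$.

Now fix $u$. Since $g_1$ preserves norms,
\[
\|f(u)-f(x)\|^2-\|u-x\|^2=2\ip{u^\perp}{x^\perp}-2\ip{g_1(u^\perp)}{g_1(x^\perp)} .
\]
Here $\|g_1(u^\perp)\|=\|u^\perp\|\le\varrho(u)$, and $g_1(x^\perp)$ is $\Pi x^\perp$ times a scalar in $[0,2]$. By the bound on $\Sigma$ and \eqref{eq:iso}, the right side equals $\varrho(u)\varrho(x)h(x)$ for a function $h$ with $\|h\|_{L_2}=O(m^{-1/2})$. Outside a set of mass $1/m$ we have $\varrho(u)\le5\|u-x\|$, hence $\varrho(x)\le6\|u-x\|$ and $\err_f(u,x)\le30|h(x)|$. The exceptional set contributes $O(\eps m^{-1/2})$ to the $L_2$ norm.
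\end{proof}

\subsection{Optimality}

Lower bounds of order $\eps^{-2}q$ are known even for errors averaged over pairs \cite{BFN19,BFL22}. When all queries are allowed there is a short direct proof. It uses the lemma of Krein, Krasnosel'skii and Milman \cite[Lemma 2.c.8]{LT77}: if $U,W$ are finite-dimensional subspaces of a normed space and $\dim U>\dim W$, then some nonzero $h\in U$ has distance exactly $\|h\|$ from $W$.

\begin{proposition}\label{prop:lower}
For all $m,q\ge1$ there is a finite $X\subset\BR^{m+2}$, with the uniform measure, such that every $f:\BR^{m+2}\to\BR^m$ has $\sup_u\|\err_f(u,\cdot)\|_{L_q}\ge c\min(1,\sqrt{q/m})$.
\end{proposition}

\begin{proof}
We may assume $q\le m$. A coordinate of a uniform point on the unit sphere of $\BR^{m+2}$ has $L_q$ norm of order $\sqrt{q/m}$. So a large enough random sample $X$ from the sphere has $\|\ip u\cdot\|_{L_q}\ge c\sqrt{q/m}$ for all unit $u$.

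Suppose the supremum in the statement is $\eps\le1/4$, and translate so that $f(0)=0$. The query $0$ shows that $S=\{x:\|f(x)\|\le2\}$ has $\mu(X\setminus S)\le\eps^q$. For a unit vector $u$, some $x\in S$ has $\err_f(u,x)\le1$, so $\|f(u)\|\le6$. Thus on $S$, the function $h_u(x)=\|f(u)-f(x)\|^2-\|u-x\|^2$ satisfies $|h_u(x)|\le20\,\err_f(u,x)$. Moreover
\[
h_u(x)-h_{-u}(x)=4\ip ux+\|f(u)\|^2-\|f(-u)\|^2-2\ip{f(u)-f(-u)}{f(x)} .
\]
Let $W$ be spanned by $1_S$ and the $m$ coordinates of $1_Sf$. Then $1_S\ip u\cdot$ is within $10\eps$ of $W$ in $L_q$, and so $\ip u\cdot$ is within $11\eps$ of $W$. The linear functions form a space of dimension $m+2>\dim W$, so the lemma gives $11\eps\ge c\sqrt{q/m}$.
\end{proof}

\subsection{An Application to Clustering}

For $t\in\{1,2\}$, let $\cost_t(X,S)=\sum_{x\in X}\dist(x,S)^t$. These are the $k$-median and $k$-means costs of a set $S$ of $k$ centers. A random projection to dimension $O(\eps^{-2}\log(k/\eps))$ preserves the cost of every {\it partition} of $X$, with the centers chosen afresh after projecting \cite{MMR19}. The following statement concerns prescribed centers instead. We view $f(X)$ as a multiset.

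\begin{corollary}\label{cor:cluster}
For finite $X\subset\BR^d$, $k\ge2$, $t\in\{1,2\}$ and $\eps\in(0,1)$, there is $f:\BR^d\to\BR^m$ with $m=O(\eps^{-2}\log k)$ such that $\cost_t(f(X),f(S))=(1\pm\eps)\,\cost_t(X,S)$ for every $S\subset\BR^d$ of size $k$.
\end{corollary}

\begin{proof}
These problems have total sensitivity $O(k)$ \cite{LS10}. That is, there is a probability measure $\mu$ on $X$ with $\dist(x,S)^t\le Ck\,\mu(x)\,\cost_t(X,S)$ for all $x$ and $S$. Apply Theorem~\ref{thm:main} to $\mu$ with $q=2\ln(3k)$.

Fix $S$, which we may assume has positive cost. Let $\nu(x)=\dist(x,S)^t/\cost_t(X,S)$ and $h(x)=\max_{u\in S}\err_f(u,x)$. Then $\nu$ is a probability measure and
\[
\sum_x\nu(x)h(x)^q\le Ck\sum_{u\in S}\|\err_f(u,\cdot)\|_{L_q}^q\le Ck^2\eps^q .
\]
The relative change in cost is at most $\sum_x\nu(x)(2h(x)+h(x)^2)$, which is $O(\eps)$ by Jensen's inequality. It remains to rescale $\eps$.
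\end{proof}

\end{document}
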